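# Robust Networks Are Rare Among Accurate ReLU Networks, on Every Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wide ReLU networks of constant depth on an arbitrary labeled dataset in the unit sphere of $\mathbb R^d$. We prove that if a fraction $p$ of the networks attains a given accuracy, then at most a fraction $p^{\tilde\Omega(r^2)}$ attains it under perturbations of Euclidean length $r/\sqrt d$. The exponent is optimal up to logarithmic factors, and the perturbations can be found in polynomial time. It follows that for *every* data distribution, a posterior sample under attack is essentially no better than an unattacked one trained on $\tilde\Omega(r^2)$ times fewer examples.

## 1 Introduction

Networks that classify well can be fooled by tiny changes of their input [23]. Daniely and Schacham [12] proposed to explain this by counting: most ReLU networks, with respect to the Gaussian measure on the weights, change their prediction within distance $\tilde O(\|x\|/\sqrt d)$ of a given input $x$. This explanation applies to every input distribution, even one on which a robust classifier exists. Its weakness is that most networks have learned nothing. The networks that fit a dataset typically form an exponentially small set, about which such a statement says little.

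We extend the counting explanation to networks that solve the task, still with no assumption on the data. For every dataset and every error level $\epsilon$ we prove that
$$
\Pr\big[\text{error}\le\epsilon\text{ under perturbations of length } r/\sqrt d\,\big]\ \le\ \Pr\big[\text{error}\le\epsilon\big]^{\tilde\Omega(r^2)} .
$$
Call $\ln(1/\Pr[\cdot])$ the *cost* of a property. Then robustness *multiplies* the cost of accuracy by $\tilde\Omega(r^2)$, however hard the task is. At a constant radius the factor is $\tilde\Omega(d)$.

This has two consequences. First, whenever $99\%$ accuracy costs at most a constant times more than $51\%$ accuracy, most networks with $99\%$ accuracy fall below $51\%$ under perturbations of length $\tilde O(1/\sqrt d)$. Second, on every distribution, posterior sampling needs $\tilde\Omega(r^2)$ times more examples to reach a given robust error than to reach essentially the same ordinary error.

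The main theorem assumes polynomially large width. A weaker form holds for any ReLU network placed on top of a random dimension-reducing layer. Our results concern typical networks and posterior samples. We do not analyze training by gradient descent.

### 1.1 Related Work

The theorem of [12] was extended to general widths and activations in [3, 4, 20], and to convolutional networks in [9, 11]. The closest of these to our work is that of Bartlett, Bubeck and Cherapanamjeri [3]. Under conditions on the widths, they show that a gradient step of length $r/\sqrt d$ fails with probability $e^{-\Omega(r^2)}$. This corresponds to our inequality for a single example. Conditioning their bound on an event of cost $H$ gives perturbations of length $O(\sqrt{H/d})$, which is vacuous once $H\ge d$. Our inequality has no restriction on $H$.

For trained networks, adversarial examples are known for nearly orthogonal or clustered data [14, 26], for data in a subspace [19, 21], and for two-layer networks within a constant distance of their initialization [27]. These works handle gradient descent, but they restrict either the data or the amount that is learned.

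Schmidt et al. [22] construct particular distributions on which robust learning needs more examples. Bubeck and Sellke [5] show that smooth interpolation of noisy labels on isoperimetric inputs needs $d$ times more parameters than interpolation. We obtain the same factor $d$ for cost in place of parameters, for each dataset separately, without label noise or isoperimetry. Their result covers far more general models, so neither implies the other. Random networks conditioned on fitting the data have been studied as a model of generalization in [6, 8, 24].

One might hope for a simpler statement, namely that most networks that fit the data are vulnerable at most examples. This fails already for linear classifiers.

**Example 1.** Let the dataset consist of $e_1,\dots,e_d$ and many copies of $\mu=(1,\dots,1)/\sqrt d$, all labeled $+1$. A Gaussian vector conditioned on fitting the data has independent half-normal coordinates. Its decision boundary is at distance about $\sqrt{2/\pi}$ from $\mu$, so it is very robust at almost all examples. However, fitting the dataset costs $d\ln2$, while fitting the robust part costs only $\ln 2$.

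Theorem 3.2 shows that for wide ReLU networks this is what always happens: the robust part of a task is much cheaper than the task.

Several of our tools are borrowed. Deriving volume from margin goes back to PAC-Bayesian analysis [15], and combining a shift with a small-ball estimate is standard for Gaussian priors [25]. Our attack is the method of conditional expectations, which was used for attacks on product distributions in [13, 18]. The main new ingredients are lemma 4.4, which shows that flattening a network costs about $d$ per location at every scale, and its use across all scales at once.

## 2 Preliminaries

**Neural Networks.** Fix a depth $t\ge3$. Weights $\vec W=(W_1,\dots,W_t)$ define the function $h_{\vec W}(x)=W_t\sigma(W_{t-1}\cdots\sigma(W_1x))$ from $\mathbb R^d$ to $\mathbb R$. Here $\sigma$ is the ReLU and all hidden layers have width $k$.

**Random Weights.** Under the prior $P$ the weights are independent centered Gaussians. Rescaling a layer does not affect the sign of $h_{\vec W}$, so we take variance $2/k$ in $W_1,\dots,W_{t-1}$ and variance $1$ in $W_t$. Let $\Lambda$ be the product of the spectral norms of the $W_j$. Then $\Lambda=O(\sqrt k)$ except with probability $e^{-\Omega(k)}$.

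**Errors.** A dataset $S$ is a sequence of $n$ examples in $\mathbb S^{d-1}\times\{\pm1\}$. The adversary's radius is $\rho=r/\sqrt d$, and $B(x,\rho)$ is the closed Euclidean ball. An *adversarial example* for $x$ is a point $x'\in B(x,\rho)$ with $h(x)h(x')\le0$. Let $\mathrm{err}_S(h)$ be the fraction of examples $(x,y)$ with $yh(x)\le0$. Let $\mathrm{rob}_S(h)$ be the fraction with $yh(x')\le0$ for some $x'\in B(x,\rho)$. For a distribution $\mathcal D$ we define $\mathrm{err}_{\mathcal D}$ and $\mathrm{rob}_{\mathcal D}$ in the same way.

**Convention.** We take $d\ge2$ and write $L=\ln(nd)$. The letters $c,C$ denote positive constants that depend only on $t$. Except in theorem 3.3, we assume that
$$
0<r\le\sqrt d,\qquad K:=\frac{c_0r^2}{L^4}\ge1,\qquad k\ge(nd)^{25}. \tag{1}
$$
The constant $c_0=c_0(t)$ is chosen sufficiently small, after all the others. Since $d\ge r^2\ge L^4/c_0$, we may assume that $d$ and $r/L^2$ exceed any given constant. We have not optimized the exponents $4$ and $25$.

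## 3 Results

### 3.1 Results for Accurate Networks

**Theorem 3.1.** *Assume (1). For every dataset $S$ of $n$ examples and every $\epsilon\ge0$,*
$$
\Pr\big[\mathrm{rob}_S(h_{\vec W})\le\epsilon\big]\ \le\ \Pr\big[\mathrm{err}_S(h_{\vec W})\le\epsilon\big]^{K}.
$$

Let $H_S(\epsilon)=-\ln\Pr[\mathrm{err}_S(h_{\vec W})\le\epsilon]$. The theorem gives $\Pr[\mathrm{rob}_S\le\eta\mid\mathrm{err}_S\le\epsilon]\le e^{H_S(\epsilon)-KH_S(\eta)}$, and hence:

**Corollary 3.1.** *Assume (1), and suppose that $H_S(\epsilon)$ is finite and at most $\frac K2H_S(\eta)$. Then a random network conditioned on $\mathrm{err}_S\le\epsilon$ has $\mathrm{rob}_S>\eta$ with probability at least $1-e^{-H_S(\epsilon)}$.*

In particular, if $H_S(0.01)=O(H_S(0.49))$, then $r=O(L^2)$ suffices to raise the error from $0.01$ to $0.49$.

The next corollary makes no assumption on the task. Fix $\beta\in(0,1]$ and a distribution $\mathcal D$ on $\mathbb S^{d-1}\times\{\pm1\}$. The *Gibbs learner* draws $N$ examples from $\mathcal D$, and samples weights whose density with respect to $P$ is proportional to $e^{-\beta\cdot\#\text{mistakes}}$. Let $e(N)$ and $e_{\rm rob}(N)$ be the expected values of $\mathrm{err}_{\mathcal D}$ and $\mathrm{rob}_{\mathcal D}$ for its output.

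**Corollary 3.2.** *Assume (1). For every $\mathcal D$ and every $N$ with $1/\beta\le N\le\beta Kn/4$,*
$$
e_{\rm rob}(N)\ \ge\ e(n)-2\beta .
$$
*More generally, every distribution $Q$ on weights, however it was trained, satisfies*
$$
\mathbb E_{Q}\,\mathrm{rob}_{\mathcal D}(h_{\vec W})\ \ge\ \frac{e(n)}{1+\beta}-\frac{2(\mathrm{KL}(Q\|P)+1)}{\beta Kn}. \tag{2}
$$

The exponent in theorem 3.1 is optimal up to logarithmic factors, for small and large datasets alike.

**Proposition 3.1.** *Assume (1) and $\rho\le1/(20\sqrt L)$. Any $n$ unit vectors with pairwise distances at least $1$ have a labeling for which $0<\Pr[\mathrm{err}_S=0]\le2^{-n}$ and*
$$
\Pr[\mathrm{rob}_S=0]\ \ge\ \Pr[\mathrm{err}_S=0]^{Cr^2L^{3/2}}.
$$

### 3.2 A Result Without Labels

We derive theorem 3.1 from a stronger statement: the predictions that survive an efficient attack are likely to be reproduced by chance, by an independent random network.

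**Theorem 3.2.** *Assume (1), and let $X\subset\mathbb S^{d-1}$ have at most $n$ points. There are a randomized attack, depending on $X$, and sets $T(\vec W)\subset X$ with the following properties.*

1. *For every $\vec W$ and every $x\in X\setminus T(\vec W)$, the attack finds an adversarial example for $x$ with probability at least $1-e^{-d}$. It uses $\mathrm{poly}(n,d,\Lambda)$ arithmetic operations and evaluations of $h_{\vec W}$.*
2. *Let $q(\vec W)=\Pr_{\vec W'\sim P}\big[h_{\vec W'}(x)h_{\vec W}(x)>0\text{ for all }x\in T(\vec W)\big]$. Then $\Pr[q(\vec W)\le p]\le p^K$ for every $p\in[0,1]$.*

Theorem 3.1 and corollary 3.1 remain valid if $\mathrm{rob}_S$ counts only the examples that are misclassified or lie outside $T(\vec W)$. Thus the errors that they guarantee can be found efficiently.

### 3.3 Result for a Dimension-Reducing First Layer

When the first layer reduces the dimension, as in [12], its surjectivity gives a similar inequality. The exponent is smaller, but no large width is needed and the remaining layers are arbitrary.

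**Theorem 3.3.** *There is an absolute constant $c>0$ for which the following holds. Let $g:\mathbb R^k\to\mathbb R$ be any fixed ReLU network without biases, and let $V$ be a uniformly random $k\times d$ matrix with orthonormal rows. Suppose that $r\le\sqrt d$ and $K':=cr^2/(k+\ln n)\ge1$. Then for every dataset $S$ of $n$ examples and every $\epsilon$,*
$$
\Pr[\mathrm{rob}_S(g\circ V)\le\epsilon]\ \le\ \big(4\Pr[\mathrm{err}_S(g\circ V)\le\epsilon]\big)^{K'}.
$$

## 4 Proofs

### 4.1 Preliminaries and Notation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. We use Gaussian concentration, the shift inequality and Šidák's inequality.

**Theorem 4.1** (e.g. [16, 17]). *Let $G\subset\mathbb R^k$ be closed, with $\gamma(G)>0$.*

- *(a) For $s\ge0$, $\gamma\{a:\mathrm{dist}(a,G)>\sqrt{2\ln(1/\gamma(G))}+s\}\le e^{-s^2/2}$.*
- *(b) If $G=-G$, then $\gamma(w+G)\ge e^{-\|w\|^2/2}\gamma(G)$ for every $w$.*
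- *(c) The measure of a finite intersection of slabs $\{g:|\langle g,v_i\rangle|\le s_i\}$ is at least the product of their measures.*

Write $h_{\vec W}(x)=\langle a,\Phi(x)\rangle$, where $a=W_t^\top\sim\gamma$ and $\Phi(x)$ is the last hidden layer. Let
$$
\hat\sigma(\xi)=\tfrac1\pi\big(\sqrt{1-\xi^2}+(\pi-\arccos\xi)\,\xi\big),
$$
and let $\kappa$ be the $(t-1)$-fold composition of $\hat\sigma$. The function $\hat\sigma$ is convex with $\hat\sigma(1)=\hat\sigma'(1)=1$, so $\kappa(\xi)\ge\xi$ and $\kappa(1)=1$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\kappa(\langle x,x'\rangle)$ on the sphere, and let $\Phi_\infty$ be its feature map. Rotations act isometrically on $\mathcal H$.

**Theorem 4.2** ([10]). *Let $x,x'$ be unit vectors, $0<\nu\le c$ and $k\ge C\ln(2/\delta)/\nu^2$. Then $|\langle\Phi(x),\Phi(x')\rangle-\kappa(\langle x,x'\rangle)|\le\nu$ with probability at least $1-\delta$.*

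From now on $\nu=(nd)^{-10}$. Call $\Phi$ *good* if it is $5^t$-Lipschitz and the last inequality holds for all unit vectors $x,x'$.

**Lemma 4.1.** *$\Phi$ is good with probability at least $1-e^{-(nd)^3}$.*

*Proof.* Except with probability $te^{-k/2}$, the matrices $W_1,\dots,W_{t-1}$ have spectral norm at most $5$. In that case both kernels are $C$-Lipschitz on the sphere. Apply theorem 4.2, with accuracy $\nu/2$ and $\delta=e^{-2(nd)^3}$, to all pairs from a $c\nu$-net of size $(C/\nu)^d$. ∎

The next lemma moves functions between feature maps with close kernels. A *contraction* is a linear map of norm at most $1$.

**Lemma 4.2.** *Let $\Psi,\Psi'$ map the sphere into Hilbert spaces, and suppose that their kernels differ by at most $\nu$ everywhere. For every contraction $B$ into $\mathbb R^M$ there is a contraction $B'$ with $\|B\Psi(x)-B'\Psi'(x)\|\le M\sqrt\nu$ for all $x$. In particular, $\langle w,\Psi\rangle$ is uniformly within $\|w\|\sqrt\nu$ of some $\langle w',\Psi'\rangle$ with $\|w'\|\le\|w\|$.*

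*Proof.* The contractions form a convex and weakly compact set, so it suffices to treat finitely many points $x$. By the minimax theorem, the smallest achievable error is
$$
\max_{\sum_x\|c_x\|\le1}\ \min_{B'}\ \sum_x\langle c_x,B\Psi(x)-B'\Psi'(x)\rangle .
$$
Let $U=\sum_x\Psi(x)c_x^\top$ and $U'=\sum_x\Psi'(x)c_x^\top$. The inner minimum is at most $\|U\|_*-\|U'\|_*$, where $\|\cdot\|_*$ is the nuclear norm. We have $\|U^*U-U'^*U'\|\le\nu$. By Weyl's inequality, each of the $M$ singular values of $U$ is within $\sqrt\nu$ of the corresponding one of $U'$. ∎

We also need localized kernels. For an integer $J\ge2$ let
$$
\varphi_J(\xi)=\frac1J\sum_{j=J}^{2J-1}\Big(\frac{1+\xi}2\Big)^j,
$$
and let $\|\cdot\|_J$ be the norm of its RKHS on the sphere. If $\xi=\langle x,x'\rangle$ for unit vectors at distance $\Delta$, then $\frac{1+\xi}2=1-\frac{\Delta^2}4$. Hence $\varphi_J,\varphi_J',\varphi_J''$ are nonnegative at $\xi$, and
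$$
1-\tfrac{J\Delta^2}2\le\varphi_J\le e^{-J\Delta^2/4},\qquad
\tfrac J2\big(1-\tfrac{J\Delta^2}2\big)\le\varphi_J'\le J,\qquad
\varphi_J',\varphi_J''\le J^2e^{-(J-2)\Delta^2/4}. \tag{3}
$$

**Lemma 4.3.** *Every $f$ in the RKHS of $\varphi_J$ satisfies $\|f\|_{\mathcal H}^2\le CJ^{3/2}\|f\|_J^2$.*

*Proof.* Write $\succeq$ for coefficientwise domination of power series. We have $\hat\sigma(0)=1/\pi$, $\hat\sigma'(0)=1/2$ and $\hat\sigma''(\xi)=1/(\pi\sqrt{1-\xi^2})$. Therefore $\hat\sigma\succeq0$, and for even $i$ its $i$-th coefficient is at least $c(i+1)^{-5/2}$.

For each iterate $\psi$ of $\hat\sigma$ we have $\hat\sigma\circ\psi\succeq\psi/2+\psi^2/(2\pi)$. The square $\hat\sigma^2$ dominates $\xi$ times the even part of $\hat\sigma$. Since $t\ge3$, it follows that the $i$-th coefficient of $\kappa$ is at least $c(i+1)^{-5/2}$ for every $i$.

The $i$-th coefficient of $\varphi_J$ vanishes for $i\ge2J$, and is always at most $\frac1J\sum_{j\ge i}\binom ji2^{-j}=\frac2J$. Thus $\kappa\succeq cJ^{-3/2}\varphi_J$, so the difference is a positive semidefinite kernel. The claim follows from the inclusion theorem for reproducing kernels [1]. ∎

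### 4.2 Proof of Theorem 3.2

A network can resist our attack at $x$ in two ways: its local average can have a large margin, or it can be unusually flat near $x$. A large margin can be scaled down by about $r$, which divides its cost by $r^2$. Flatness costs about $d$ per location, while merely fitting the labels at such a location is much cheaper. We combine the two savings over all scales.

Let $\theta_0$ be the largest integer power of $2$ that is at most $\rho/(10\sqrt L)$, and let $\alpha=\rho/(300L)$. By (1),
$$
d^{-1/2}\le\alpha\le\theta_0/2 .
$$

**The attack.** Let $m=\lfloor d/2\rfloor$. Fix $m$ mutually orthogonal oriented planes, with projections $P_1,\dots,P_m$, such that every $x\in X$ has $\|P_ix\|\ge1/(10\sqrt d)$ for at least $m/2$ indices $i$. Random planes have this property with probability $1-ne^{-cd}$. Indeed, a standard Gaussian $g\in\mathbb R^d$ has $\|g\|\le2\sqrt d$ except with probability $e^{-d/2}$, and the events $\|P_ig\|\ge1/5$ are independent, each with probability above $0.98$.

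For $u\in\{\pm1\}^m$, let $R_u$ rotate the $i$-th plane by the angle $\alpha u_i$, for all $i$. Then $\|R_ux-x\|\le\alpha\le\rho$ and
$$
R_ux=\bar x+\sin\alpha\sum_iu_iQ_ix. \tag{4}
$$
Here $Q_ix$ is $P_ix$ turned by a right angle in its plane, and $\bar x$ does not depend on $u$. The vectors $Q_ix$ are orthogonal to each other, to $x$ and to $\bar x$.

For a function $f$ on the sphere, and uniform $u'\in\{\pm1\}^m$, define
$$
Af(x)=\mathbb Ef(R_{u'}x),\qquad D_if(x,u)=\mathbb E\big[u_i'f(R_{u'}x)\mid u'_{<i}=u_{<i}\big],\qquad \Gamma f(x)=\min_u\sum_i|D_if(x,u)|.
$$
Revealing the signs one at a time gives $f(R_ux)=Af(x)+\sum_iu_iD_if(x,u)$.

Let $h=h_{\vec W}$ and $y(x)=\mathrm{sign}\,h(x)$. The attack first checks whether some point of $X$ is an adversarial example for $x$. If none is, then for $i=1,\dots,m$ it estimates $D_ih(x,u)$ by sampling, and sets $u_i$ to $-y(x)$ times the sign of the estimate, breaking ties arbitrarily. It outputs $R_ux$.

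By Hoeffding's inequality, $O(1+\Lambda^2d^5)$ samples per step make all estimates accurate to within $d^{-2}$, with probability at least $1-e^{-d}$. In that case
$$
y(x)h(R_ux)\le y(x)Ah(x)-\Gamma h(x)+1/d .
$$
Accordingly, let $T=T(\vec W)$ consist of those $x\in X$ for which
$$
h(x)h(x')>0\ \text{ for all }x'\in X\cap B(x,\rho),\qquad\text{and}\qquad y(x)Ah(x)\ge\Gamma h(x)-1/d. \tag{5}
$$
The attack succeeds outside $T$, which proves the first part of the theorem.

**Flatness is expensive.** Let $\lambda=c_1r/L^{5/4}$, where the constant $c_1$ is fixed in the next proof. Call $x\in X$ *$\theta$-flat* if $\Gamma h(x)<\lambda\theta$.

**Lemma 4.4.** *Let $\Phi$ be good, let $\theta\in[\theta_0,1]$, and let $z_1,\dots,z_N\in X$ have pairwise distances at least $\theta$. The probability over $a$ that all the $z_j$ are $\theta$-flat is at most $2e^{-Nd}$.*

*Proof.* We isolate in $h$ an independent random linear term around each $z_j$. Let $J=\lceil100L/\theta^2\rceil$. Then $J\le40400L^2/\rho^2$, so $J\le d$ and $J\alpha^2\le1$. By (3), both $\varphi_J'$ and $\varphi_J''$ are at most $(nd)^{-4}$ for pairs at distance at least $\theta/2$.

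For each $j$ choose a set $I_j$ of $m'=\lceil m/2\rceil$ indices with $\|P_iz_j\|\ge1/(10\sqrt d)$. For $i\in I_j$ let
$$
v_{ji}=\frac{Q_iz_j}{\|Q_iz_j\|},\qquad\psi_{ji}(x)=\varphi_J'(\langle z_j,x\rangle)\langle v_{ji},x\rangle .
$$
The function $\psi_{ji}$ is the derivative of $z\mapsto\varphi_J(\langle z,\cdot\rangle)$ at $z_j$ in the tangent direction $v_{ji}$. Hence
$$
\langle\psi_{ji},\psi_{j'i'}\rangle_J=\varphi_J'(\langle z_j,z_{j'}\rangle)\langle v_{ji},v_{j'i'}\rangle+\varphi_J''(\langle z_j,z_{j'}\rangle)\langle v_{ji},z_{j'}\rangle\langle v_{j'i'},z_j\rangle .
$$
The diagonal blocks of this Gram matrix equal $\varphi_J'(1)I$, and the other blocks have norm at most $2(nd)^{-4}$. So its norm is at most $2J$. By lemma 4.3, the Gram matrix in $\mathcal H$ has norm at most $CJ^{5/2}$.

Consequently, for a constant $c_2\le1$, the map $\psi=c_2J^{-5/4}(\psi_{ji})_{j,i}$ equals $B\Phi_\infty$ for a contraction $B$ into $\mathbb R^{Nm'}$. Lemma 4.2 gives a contraction $B'$ with $\|B'\Phi(x)-\psi(x)\|\le(nd)^{-4}$ on the sphere.

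Realize $a$ as $B'^\top\zeta+(I-B'^\top B')^{1/2}a'$, with independent standard Gaussian vectors $\zeta$ and $a'$. Then $h=\langle\zeta,B'\Phi\rangle+f_0$, where $f_0$ is independent of $\zeta$. Except with probability $e^{-nd}\le e^{-Nd}$ we have $\|\zeta\|\le nd$. The point $R_uz_j$ is at distance at least $\theta/2$ from every other $z_{j'}$, so each of the other blocks of $\psi(R_uz_j)$ has norm at most $(nd)^{-4}$. By (4), whenever $\|\zeta\|\le nd$,
$$
\Big|h(R_uz_j)-f_0(R_uz_j)-\sum_{i\in I_j}\omega_{ji}\zeta_{ji}u_i\Big|\le d^{-2}\qquad\text{for all }j,u,
$$
where, using (3),
$$
\omega_{ji}=c_2J^{-5/4}\varphi_J'(\langle z_j,\bar z_j\rangle)\,\|P_iz_j\|\sin\alpha\ \ge\ \omega:=\frac{c\,\alpha}{J^{1/4}\sqrt d}.
$$
Thus for $i\in I_j$ the number $D_ih(z_j,u)$ is within $d^{-2}$ of $D_if_0(z_j,u)+\omega_{ji}\zeta_{ji}$.

Let $\delta=2^{-25}$. Since $\omega\ge cd^{-5/4}$, we have $d^{-2}\le\delta\omega$. Also $\delta\omega m'/2\ge cr\sqrt\theta/L^{5/4}$, which is at least $\lambda\theta$ for a suitable $c_1$. So if $z_j$ is $\theta$-flat and $\|\zeta\|\le nd$, there are a vector $u$ and at least $m'/2\ge m/4$ indices $i\in I_j$ with
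$$
|D_if_0(z_j,u)+\omega_{ji}\zeta_{ji}|\le2\delta\omega .
$$
Fix $f_0$, and fix the vector and the index set for every $j$. These inequalities are then independent events, each with probability at most $2\delta$. There are at most $4^m$ choices for each $j$. The union bound gives $\big(4^m(2\delta)^{m/4}\big)^N=2^{-4mN}\le e^{-Nd}$. ∎

For $Z\subset X$ define
$$
s_Z(x)=\max\{\theta_0,\min\{1,\mathrm{dist}(x,Z)\}\},
$$
with $\mathrm{dist}(x,\emptyset)=\infty$. Call $x$ *near* $Z$ if $\mathrm{dist}(x,Z)<\theta_0$, and *far* from $Z$ otherwise.

**Corollary 4.1.** *Let $\Phi$ be good and $H\ge1$. With probability at least $1-e^{-3H}$ over $a$, there is $Z\subset X$ with $|Z|\le6LH/d$ such that $\Gamma h(x)\ge\lambda s_Z(x)/2$ for all $x\in X$ far from $Z$.*

*Proof.* There are at most $L$ scales $\theta\in\{\theta_0,2\theta_0,\dots,1\}$. For each of them let $Z_\theta$ be a maximal set of $\theta$-flat points with pairwise distances at least $\theta$. Let $Z=\bigcup_\theta Z_\theta$ and $N=\lfloor6H/d\rfloor+1$. By lemma 4.4, the probability that some $Z_\theta$ has $N$ or more points is at most
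$$
2Ln^Ne^{-Nd}\le e^{-Nd/2}\le e^{-3H}.
$$
For $x$ far from $Z$, take the largest scale $\theta\le s_Z(x)$. By the maximality of $Z_\theta$, the point $x$ is not $\theta$-flat. Since $\theta\ge s_Z(x)/2$, the claim follows. ∎

**Fitting is cheap.** For $v:X\to\mathbb R^k$ define the closed symmetric set
$$
G(v,Z)=\big\{g:|\langle g,v(x)\rangle|\le9\sqrt L\,s_Z(x)\text{ for all }x\in X\big\}.
$$

**Lemma 4.5.** *If $\Phi$ is good and $v$ is $\Phi$ or $A\Phi$, then $\gamma(G(v,Z))\ge0.9\,e^{-L|Z|}$.*

*Proof.* Goodness and $\kappa(\xi)\ge\xi$ give $\|\Phi(x)\|\le2$ and $\|\Phi(x)-\Phi(x')\|\le\|x-x'\|+\theta_0$ on the sphere. Since $A$ is an average of rotations, $A\Phi$ satisfies the same bounds.

For each $z\in Z$ take the slab $|\langle g,v(z)\rangle|\le\theta_0$. Its measure is at least $\theta_0/4\ge e^{-L}$.

For each $x\in X$ with $\mathrm{dist}(x,Z)<1$ let $v_x=v(x)-v(z)$, where $z$ is a nearest point of $Z$. For the other $x$ let $v_x=v(x)$. In both cases $\|v_x\|\le2s_Z(x)$, so the slab $|\langle g,v_x\rangle|\le8\sqrt Ls_Z(x)$ has measure at least $1-2e^{-8L}$.

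The intersection of all these slabs lies in $G(v,Z)$, and theorem 4.1(c) gives the bound. ∎

**Lemma 4.6.** *Let $Z\subset X$ and $F\in\mathcal H$, with $\|F\|_{\mathcal H}\le nd$. If $y(x)F(x)\ge10\sqrt Ls_Z(x)$ for all $x\in T$, then*
$$
q(\vec W)\ge0.8\exp\big(-\|F\|_{\mathcal H}^2/2-L|Z|\big).
$$

*Proof.* Write $h_{\vec W'}=\langle a',\Phi'\rangle$, and suppose that $\Phi'$ is good. By lemma 4.2 there is $w'$ with $\|w'\|\le\|F\|_{\mathcal H}$ such that $\langle w',\Phi'\rangle$ is within $(nd)^{-4}<\theta_0$ of $F$. If $a'\in w'+G(\Phi',Z)$, then $y(x)h_{\vec W'}(x)>0$ on $T$. Now apply theorem 4.1(b) and lemmas 4.5 and 4.1. ∎

Near $Z$ the network need not have any margin, so there we fit the labels directly.

**Lemma 4.7.** *For every $\vec W$ and $Z\subset X$ there is $b\in\mathcal H$ with $\|b\|_{\mathcal H}^2\le C|Z|L^{3/2}/\rho^3$, such that $y(x)b(x)\ge-1/d$ for all $x\in T$, and $y(x)b(x)\ge1$ for all $x\in T$ near $Z$.*

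*Proof.* Let $T_0$ be the set of points of $T$ near $Z$. If it is empty, take $b=0$. Otherwise partition it into at most $|Z|$ cells of diameter at most $2\theta_0$, and let $J=\lceil20L/\rho^2\rceil$.

By (5), points of $T$ with opposite labels are more than $\rho$ apart. By (3), their kernel value $\varphi_J$ is at most $(nd)^{-5}$. Points in the same cell have the same label, and their kernel value is at least $1/2$.

Let $f=\sum_{x\in T_0}\mu_xy(x)\varphi_J(\langle x,\cdot\rangle)$ minimize $\|f\|_J$ over probability vectors $\mu$. Since $\varphi_J\ge0$,
$$
\|f\|_J^2\ \ge\ \frac12\sum_{\text{cells}}\mu(\text{cell})^2-(nd)^{-5}\ \ge\ \frac1{4|Z|}.
$$
Put $b=f/\|f\|_J^2$. As $f$ is the shortest vector in a convex hull, $y(x)f(x)\ge\|f\|_J^2$ on $T_0$. On all of $T$ we have $y(x)b(x)\ge-4|Z|(nd)^{-5}\ge-1/d$. Finally $\|b\|_J^2\le4|Z|$, and lemma 4.3 bounds $\|b\|_{\mathcal H}$. ∎

*Proof (of the second part of theorem 3.2).* Fix $H\in[1,(nd)^2]$, and suppose that $\Phi$ is good. Since $6L^2\le d$, there are at most $e^H$ sets $Z\subset X$ with $|Z|\le6LH/d$. By lemma 4.5, each of them has $\gamma(G(A\Phi,Z))\ge e^{-2H}$. By theorem 4.1(a), except with probability $e^{-3H}$, the vector $a$ is within distance $5\sqrt H$ of every such set $G(A\Phi,Z)$.

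Combine this with lemma 4.1 and corollary 4.1. With probability at least $1-3e^{-3H}\ge1-e^{-H}$, the map $\Phi$ is good, there is a set $Z$ as in corollary 4.1, and
$$
a=w+g,\qquad\|w\|\le5\sqrt H,\qquad g\in G(A\Phi,Z).
$$
Assume that this event holds. By lemma 4.2 there is $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le5\sqrt H$ that is uniformly within $1/d$ of $\langle w,\Phi\rangle$. As $A$ is an average of rotations, $\|Af\|_{\mathcal H}\le5\sqrt H$. For $x\in T$, condition (5) gives
$$
y(x)Af(x)\ \ge\ y(x)Ah(x)-9\sqrt Ls_Z(x)-1/d\ \ge\ \Gamma h(x)-10\sqrt Ls_Z(x).
$$
By (1) we may assume that $\lambda\ge440\sqrt L$. Hence $y(x)Af(x)$ is at least $\lambda s_Z(x)/4$ when $x$ is far from $Z$, and at least $-10\sqrt L\theta_0$ when $x$ is near $Z$.

Take $b$ from lemma 4.7 and define
$$
F=\frac{44\sqrt L}{\lambda}\,Af+11\sqrt L\,\theta_0\,b .
$$
At points of $T$ far from $Z$ we get $yF\ge11\sqrt L(s_Z-\theta_0/d)$. At points of $T$ near $Z$ we get $yF\ge(11-440\sqrt L/\lambda)\sqrt L\theta_0$. In both cases $yF\ge10\sqrt Ls_Z$. Using $L\theta_0^2\le\rho^2$ and $d\ge d\rho\ge r^2$,
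$$
\|F\|_{\mathcal H}^2+L|Z|\ \le\ C\Big(\frac{L^{7/2}H}{r^2}+\frac{L^{5/2}H}{d\rho}+\frac{L^2H}d\Big)\ \le\ \frac H{8K},
$$
provided that $c_0$ is small enough. In particular $\|F\|_{\mathcal H}\le nd$. Lemma 4.6 now shows that
$$
\Pr\big[q(\vec W)<0.8\,e^{-H/(8K)}\big]\le e^{-H}\qquad\text{for all }H\in[1,(nd)^2]. \tag{6}
$$

The case $p=1$ is trivial, and three ranges of $p$ remain.

- If $e^{-nd}\le p\le1/2$, apply (6) with $H=2K\ln(1/p)$. Since $0.8p^{1/4}>p$, we get $\Pr[q\le p]\le p^{2K}$.
- If $1/2<p<1$, then $q\le p$ forces $T\ne\emptyset$, and so $q\le1/2$ by the symmetry of the last layer. Thus $\Pr[q\le p]\le2^{-K}\le p^K$.
- If $p<e^{-nd}$, the event $q\le p$ is empty. Indeed, for any $\vec W$ take $Z=X$ and $F=10\sqrt L\theta_0b$, with $b$ from lemma 4.7. Then $\|F\|_{\mathcal H}^2\le CnL^{3/2}/\rho\le nd$, and lemma 4.6 gives $q\ge0.8e^{-nd/2-Ln}\ge e^{-nd}$. ∎

### 4.3 Proofs of Theorem 3.1 and Corollary 3.2

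*Proof (of theorem 3.1).* Apply theorem 3.2 to the points of $S$. An example that is not counted in $\mathrm{rob}_S(h_{\vec W})$ is correctly classified and has no adversarial example, so its point lies in $T(\vec W)$. Therefore
$$
\Pr_{\vec W'}\big[\mathrm{err}_S(h_{\vec W'})\le\mathrm{rob}_S(h_{\vec W})\big]\ \ge\ q(\vec W). \tag{7}
$$
The same holds if $\mathrm{rob}_S$ counts only the examples that are misclassified or outside $T(\vec W)$. Let $p=\Pr[\mathrm{err}_S\le\epsilon]$. By (7), $\mathrm{rob}_S(h_{\vec W})\le\epsilon$ implies $q(\vec W)\le p$, which has probability at most $p^K$. ∎

*Proof (of corollary 3.2).* Draw $S\sim\mathcal D^n$. Let $Q_S$ be the Gibbs distribution and $\mathcal Z_S=\mathbb E_Pe^{-\beta n\,\mathrm{err}_S}$ its normalizing constant.

We start with Catoni's argument [7]. Put $\beta'=1-e^{-\beta}\ge\beta/(1+\beta)$. For fixed weights, $\mathbb E_Se^{-\beta n\,\mathrm{err}_S}\le e^{-\beta'n\,\mathrm{err}_{\mathcal D}}$. Hence $\mathbb E_S\big[\mathcal Z_S\,\mathbb E_{Q_S}e^{\beta'n\,\mathrm{err}_{\mathcal D}}\big]\le1$, and Jensen's inequality gives
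$$
\beta'n\,e(n)\le\mathbb E_S[-\ln\mathcal Z_S].
$$

By (7), every $\vec W$ satisfies
$$
-\ln\mathcal Z_S\le\beta n\,\mathrm{rob}_S(h_{\vec W})+\ln(1/q(\vec W)).
$$
By theorem 3.2, the variable $Y=K\ln(1/q)$ has $P[Y\ge s]\le e^{-s}$, so $\mathbb E_Pe^{Y/2}\le2$. The Donsker–Varadhan inequality then gives $\mathbb E_QY\le2(\mathrm{KL}(Q\|P)+1)$. Averaging the last display over $\vec W\sim Q$ and over $S$ proves (2).

The Gibbs distribution of any $N$ examples has density at most $e^{\beta N}$, so its divergence from $P$ is at most $\beta N$. For $N$ in the stated range, the last term of (2) is therefore at most $\beta$. Averaging over the $N$ examples gives the first claim. ∎

### 4.4 Proof of Proposition 3.1

Let the points be $x_1,\dots,x_n$. The events of fitting different labelings are disjoint, so some labeling $y_1,\dots,y_n$ has $\Pr[\mathrm{err}_S=0]\le2^{-n}$. It suffices to show that $\Pr[\mathrm{rob}_S=0]\ge e^{-Cnr^2L^{3/2}}$. By homogeneity, $\mathrm{rob}_S(h)=0$ whenever $y_ih>0$ on the spherical cap of Euclidean radius $2\rho$ around $x_i$, for every $i$.

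Let $J=\lceil32L\rceil$ and $b=\sum_iy_i\varphi_J(\langle x_i,\cdot\rangle)$. By (3), $y_ib\ge3/4-ne^{-2L}\ge1/2$ on the $i$-th cap, and $\|b\|_J^2\le2n$. Thus $\|b\|_{\mathcal H}^2\le CnL^{3/2}$.

Fix a good $\Phi$. As it is $5^t$-Lipschitz, the Sudakov–Fernique inequality bounds the expected supremum of $\langle g,\Phi\rangle$ over one cap by $2\cdot5^tr$, for $g\sim\gamma$. By concentration and a union bound, there is a constant $C_1\ge1$ such that
$$
G=\{g:|\langle g,\Phi\rangle|\le C_1r\text{ on all the caps}\}
$$
has measure at least $1/2$.

Lemma 4.2 gives $w$ with $\|w\|^2\le Cnr^2L^{3/2}$ such that $\langle w,\Phi\rangle$ is within $1$ of $4C_1rb$. Every $a\in w+G$ has $\mathrm{rob}_S=0$. Theorem 4.1(b) and lemma 4.1 finish the proof. ∎

### 4.5 Proof of Theorem 3.3

Let $W$ be a standard Gaussian $k\times d$ matrix, and write $W=\Sigma V$ with $\Sigma=(WW^\top)^{1/2}$. Then $V$ is uniform and independent of $\Sigma$. We may assume that the event $\mathrm{rob}_S(g\circ V)\le\epsilon$ has positive probability $e^{-H}$. Condition $W$ on this event, and define
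$$
W'=\eta W+\sqrt{1-\eta^2}\,G=\Sigma'V',\qquad\eta^2=\frac1{2K'},
$$
where $G$ is an independent standard Gaussian matrix and $\Sigma'=(W'W'^\top)^{1/2}$.

The conditioned law of $W$ has divergence $H$ from the Gaussian measure. By the decay of entropy along the Ornstein–Uhlenbeck semigroup [2], the law of $W'$ has divergence at most $\eta^2H$.

The conditioning does not change the law of $\Sigma$. Since $G$ is invariant under rotations from the right, it does not change the law of $\Sigma'$ either. By the standard bounds on singular values and norms of Gaussians, with probability at least $1/2$ the quantities
$$
\|\Sigma-\sqrt dI\|,\qquad\|\Sigma'-\sqrt dI\|,\qquad\max_{(x,y)\in S}\|Gx\|
$$
are all at most $C\sqrt{k+\ln n}\le\sqrt d/2$, with $C$ absolute. In that case every point $x$ of $S$ satisfies
$$
\Big\|\frac{V'x}\eta-Vx\Big\|=\Big\|\Sigma'^{-1}\Big((\Sigma-\Sigma')Vx+\frac{\sqrt{1-\eta^2}}{\eta}Gx\Big)\Big\|\le\frac{6C\sqrt{k+\ln n}}{\eta\sqrt d}\le\rho,
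$$
provided that $c$ is small enough.

The matrix $V$ maps the unit ball onto the unit ball. So $V'x=\eta Vx'$ for some $x'\in B(x,\rho)$, and by homogeneity $\mathrm{err}_S(g\circ V')\le\mathrm{rob}_S(g\circ V)\le\epsilon$.

Let $p$ be the unconditioned probability that $\mathrm{err}_S(g\circ V)\le\epsilon$. We have shown that the law of $W'$ gives this event probability at least $1/2$. The data processing inequality yields $\eta^2H\ge\frac12\ln\frac1p-\ln2$, that is, $e^{-H}\le(4p)^{K'}$. ∎

## 5 Open Questions

Theorems 3.1 and 3.3 leave open the intermediate widths, where the hidden layers adapt to the data and the right exponent may be smaller than $r^2$. We also do not know whether gradient flow on the input can replace our attack, or whether corollary 3.2 has an analog for networks trained by stochastic gradient descent.
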